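# Beyond Local GNNs: The Exact Limit of Homomorphism Expressivity at Sparse Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph $(k-1)$-GNN, Local $k$-GNN and Local $k$-FGNN all send $O(n^{k-1}m)$ messages per layer on a graph with $n$ vertices and $m\ge n$ edges. Zhang et al. (2024) compared such models by the patterns they count under homomorphism. We determine how far their hierarchy can be extended at this cost. For every $k\ge2$ we give an architecture, *Guarded $k$-FGNN*, that has the same cost and is strictly more expressive than all three. It counts exactly the graphs that have a tree decomposition of width at most $k$ in which every bag of size $k+1$ contains an edge. We then prove that nothing more is possible. For every other pattern, any equivariant network with features on vertex tuples needs $\Omega(n^{k+1})$ messages in some layer, even on graphs with $O(n^{2-\varepsilon})$ edges. The bound is unconditional and allows arbitrary order, depth, width and data-dependent sparsification. For $k=2$, the attainable patterns are described by two forbidden induced minors. The characterization extends to node/edge-level counts, subgraph counts, and monotone circuits without any symmetry assumption.

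## 1 Introduction

Expressive Graph Neural Networks (GNNs) are designed under a cost constraint. The Folklore GNN of order $k$ ($k$-FGNN) sends $n^{k+1}$ messages per layer, however few edges the input has. Subgraph $(k-1)$-GNN (Qian et al., 2022), Local $k$-GNN (Morris et al., 2020) and Local $k$-FGNN (Zhang et al., 2023) reduce this to $O(n^{k-1}m)$. Zhang et al. (2024) measured the effect through the family $\mathcal F^M$ of patterns that a model $M$ counts under homomorphism. For $k=2$ they obtained

$$\mathcal F^{\mathsf{MP}}\subsetneq\mathcal F^{\mathsf{Sub}}\subsetneq\mathcal F^{\mathsf L}\subsetneq\mathcal F^{\mathsf{LF}}\subsetneq\mathcal F^{\mathsf F},$$

where the three middle models have the same cost. They also asked what is really lost in exchange for this efficiency.

Results of this kind treat one architecture at a time. When a pattern is missing, they do not say whether the design or the budget is responsible. We therefore ask: *which patterns can any GNN count with $O(n^{k-1}m)$ messages per layer?*

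**Our contributions.** We answer this question for every $k\ge2$ and every pattern, among all networks whose features are indexed by vertex tuples.

- **The hierarchy can be improved.** Local $k$-FGNN omits one affordable operation: a tuple that already contains an edge can aggregate over all vertices. Adding it gives the strictly stronger Guarded $k$-FGNN.
- **The improvement is the last one.** A pattern missed by Guarded $k$-FGNN costs every tuple network $\Omega(n^{k+1})$ messages on polynomially sparse graphs. For example, a budget of $O(n^{2.98}m^{0.01})$ buys no more patterns than $O(nm)$.

**Implications.** Among the models of this cost that have a homomorphism expressivity, there is a most expressive one (Section 4.1). We also determine which subgraph counts are affordable (Section 4.2) and which graph polynomials have monotone circuits of this size (Section 4.3).

## 2 Preliminary

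**Notations.** Graphs are finite, simple and vertex-labeled, possibly with a single label. Homomorphisms preserve labels. We write $\hom(F,G)$ and $\mathrm{sub}(F,G)$ for homomorphism and subgraph counts, and $\mathrm{Spasm}(F)$ for the set of homomorphic images of $F$. The number $\hom(F^{\mathbf x},G^{\mathbf u})$ counts homomorphisms sending the tuple $\mathbf x$ to $\mathbf u$.

The *type* of a tuple records its labels, equalities and adjacencies. The tuple $\mathbf u[i\to w]$ has $w$ in place of $u_i$, and $\mathbf u\circ\pi=(u_{\pi(1)},u_{\pi(2)},\dots)$. For $S\subseteq V_F$, let $e(S)$ be the number of edges inside $S$. Asymptotic notation treats $F$ and $k$ as constants.

We use three standard properties of tree decompositions (Diestel, 2017).

**Fact 2.1.** In a tree decomposition of width at most $k$:

1. two vertices joined by $k+1$ internally disjoint paths share a bag;
2. vertices that pairwise share a bag all lie in one bag;
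3. every nonempty subgraph of the decomposed graph has a vertex of degree at most $k$.

**Homomorphism expressivity.** A model *counts* $F$ if its representation of $G$ determines $\hom(F,G)$. Following Zhang et al. (2024), its *homomorphism expressivity exists* if, conversely, the counts of all these patterns determine the representation. It is then the family of these patterns.

**Folklore-type GNNs.** These models color each $\mathbf u\in V_G^k$ by its type and iterate

$$\chi^{(t+1)}(\mathbf u)=\mathsf{hash}\Big(\chi^{(t)}(\mathbf u),\ \{\!\!\{\big(\chi^{(t)}(\mathbf u[1\to w]),\dots,\chi^{(t)}(\mathbf u[k\to w])\big):w\in\mathcal N(\mathbf u)\}\!\!\}\Big).\tag{1}$$

The $k$-FGNN has $\mathcal N(\mathbf u)=V_G$, and Local $k$-FGNN has $\mathcal N(\mathbf u)=\bigcup_iN_G(u_i)$. The representation is the multiset of stable colors $\chi(\mathbf u)$. Stability is understood jointly on the two graphs being compared, so $2n^k$ iterations suffice.

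**A general cost model.** A lower bound for all architectures needs a definition that fixes no aggregation rule.

**Definition 2.2.** A *tuple network* is a finite sequence of layers. Layer $t$ has an arity $r_t\ge0$ and assigns a value $h^t_G(\mathbf u)$ to each $\mathbf u\in V_G^{r_t}$. The tuple is *active* unless this value is a special symbol $\bot$. The value is an arbitrary function of:

1. the type of $\mathbf u$;
2. the values $h^s_G(\mathbf u\circ\pi)$, indexed by $s<t$ and $\pi:[r_s]\to[r_t]$;
3. the multisets $\{\!\!\{h^s_G(\mathbf v):\mathbf v\text{ active in layer }s,\ \mathbf v\circ\pi=\mathbf u\}\!\!\}$, indexed by $s<t$ and $\pi:[r_t]\to[r_s]$.

The last layer has arity $0$ and gives the output. The *cost* on $G$ is the largest number of active tuples in a layer. A *tuple model* has one network for each $n$, and it represents $G$ by $n$ together with the output.

Active tuples stand for both stored features and messages: a message from $\mathbf v$ to $\mathbf u$ is an active tuple $(\mathbf u,\mathbf v)$ in an intermediate layer. Deciding which tuples are active is free and may depend on earlier features. The definition thus covers attention, ego networks, and equivariant rules for rewiring or subgraph selection. The three sparse families above have cost $O(n^{k-1}(n+m))$.

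## 3 Homomorphism Expressivity at Sparse Cost

### 3.1 Guarded Folklore GNNs

Throughout, $k\ge2$.

**Definition 3.1.** A tuple is *guarded* if two different positions hold equal or adjacent vertices. *Guarded $k$-FGNN* is the model (1) with $\mathcal N(\mathbf u)=\{w:(\mathbf u,w)\text{ is guarded}\}$.

There are at most $\binom{k+1}2n^{k-1}(n+2m)$ guarded $(k+1)$-tuples, so the cost is $O(n^{k-1}(n+m))$. For $k=2$ the rule is

$$\mathcal N(u,v)=\begin{cases}V_G&\text{if }u=v\text{ or }uv\in E_G,\\ N_G[u]\cup N_G[v]&\text{otherwise.}\end{cases}$$

**Definition 3.2.** A set $S\subseteq V_F$ is *$k$-guarded* if $|S|\le k$, or if $|S|=k+1$ and $e(S)\ge1$. A tree decomposition is $k$-guarded if all its bags are. Let $\mathcal F^{\mathsf G(k)}$ be the family of graphs that have such a decomposition.

This family does not depend on labels. It is closed under vertex deletion and edge contraction, since each bag either shrinks or keeps its edges.

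### 3.2 Main results

**Theorem 3.3.** *For every $k\ge2$:*

*(a) The homomorphism expressivity of Guarded $k$-FGNN exists and equals $\mathcal F^{\mathsf G(k)}$.*

*(b) Let $F\notin\mathcal F^{\mathsf G(k)}$ and $\varepsilon=1/(|E_F|+1)$. Every tuple model that counts $F$ has cost $\Omega(n^{k+1})$ on an infinite sequence of graphs with $O(n^{2-\varepsilon})$ edges.*

*In particular, some tuple model of cost $O(n^{k-1}(n+m))$ counts $F$ iff $F\in\mathcal F^{\mathsf G(k)}$.*

Part (b) comes from a more general bound. For an integer $L$, put $\omega(S)=L|S|-e(S)$. Let $w_L(F)$ be the minimum, over all tree decompositions of $F$, of the largest value of $\omega$ on a bag.

**Theorem 3.4.** *Let $F$ have at least one edge, and let $L\ge2$ be a fixed integer no smaller than its maximum degree. Every tuple model that counts $F$ has cost $\Omega(n^{w_L(F)/L})$ on an infinite sequence of graphs with $O(n^{2-1/L})$ edges.*

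The proof has three parts (Appendix C). The first matches Guarded $k$-FGNN with guarded decompositions. The second is a duality theorem: a robber can evade all sets of cops of weight below $w_L(F)$. The third builds sparse Fürer graphs in which a tuple over a set of weight $\omega$ has $\Theta(n^{\omega/L})$ symmetric copies. A cheap network can only activate tuples over light sets, and the robber's strategy hides the twist from all of them.

At order two the limit has a finite description. Let $D$ be the nine-vertex graph obtained from a triangle by replacing each edge with two paths of length two. An *induced minor* is obtained by deleting vertices and contracting edges.

**Theorem 3.5.** *$F\in\mathcal F^{\mathsf G(2)}$ iff neither $K_4$ nor $D$ is an induced minor of $F$.*

**Discussions with Zhang et al. (2024) and Zhou & Zhang (2024).** The impossibility results of Zhang et al. concern specified refinement rules. Zhou & Zhang describe a large design space of rules, extending that of Feng et al. (2023), through cops-and-robber games. Guarded $k$-FGNN is one point of that space, so their theorem gives a game description of its distinguishing power. What is new here is that this point is optimal for its cost, with a lower bound for every missed pattern against all tuple networks.

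### 3.3 Extending to node/edge-level expressivity

**Corollary 3.6.** *Let $F$ be connected and $\mathbf x\in V_F^r$ with $1\le r\le k$. Some tuple model of cost $O(n^{k-1}(n+m))$ has a layer whose value at $\mathbf u$ determines $\hom(F^{\mathbf x},G^{\mathbf u})$ iff $F$ has a $k$-guarded decomposition with $\mathbf x$ in one bag.*

*Proof.* Sufficiency is Lemma C.2. For necessity, form $F'$ by giving each pair of distinct roots $k+1$ new common neighbors with one fixed label. Common neighbors with this label can be counted at cost $O(n(n+m))$. Multiplying the rooted count by the $(k+1)$-st powers of these numbers and summing over $\mathbf u$ gives $\hom(F',G)$ within budget. Hence $F'\in\mathcal F^{\mathsf G(k)}$. By Fact 2.1, the roots lie in one bag of a guarded decomposition of $F'$. Now delete the new vertices. ∎

## 4 Implications

Proofs omitted in this section are in Appendix E.

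### 4.1 Qualitative expressivity comparison

**Corollary 4.1.** *Let $M$ be a tuple model of cost $O(n^{k+1-2\delta}(n+m)^\delta)$ for some $\delta\in(0,1]$. Then $M$ counts only patterns in $\mathcal F^{\mathsf G(k)}$. If its homomorphism expressivity exists, then Guarded $k$-FGNN distinguishes every pair of graphs that $M$ distinguishes.*

*Proof.* On the graphs of Theorem 3.3(b), the cost is $O(n^{k+1-\varepsilon\delta})$. This gives the first claim, and Theorem 3.3(a) gives the second. ∎

The optimum is a new level of the hierarchy.

**Proposition 4.2.** *For every $k\ge2$, Guarded $k$-FGNN is strictly more expressive than Local $k$-FGNN and strictly less expressive than $k$-FGNN.*

### 4.2 Subgraph counting power

**Theorem 4.3.** *If $\mathrm{Spasm}(F)\subseteq\mathcal F^{\mathsf G(k)}$, then Guarded $k$-FGNN determines $\mathrm{sub}(F,\cdot)$. Otherwise, for some $\varepsilon>0$, every tuple model that determines $\mathrm{sub}(F,\cdot)$ has cost $\Omega(n^{k+1})$ on an infinite sequence of graphs with $O(n^{2-\varepsilon})$ edges.*

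The lower bound does not assume that the model has a homomorphism expressivity.

**Example 4.4.** Let $k\ge3$, and let $\mathrm{Cr}_k$ be the unlabeled graph $K_{k+1,k+1}$ minus a perfect matching. Then $k$-FGNN determines $\mathrm{sub}(\mathrm{Cr}_k,\cdot)$, but $\mathrm{Cr}_k\notin\mathcal F^{\mathsf G(k)}$. In particular, 3-FGNN counts cubes, and no tuple model of cost $O(n^2(n+m))$ does.

### 4.3 Polynomial expressivity

The same boundary appears when equivariance is replaced by monotonicity. Give each edge of $G$ a variable and put

$$\Phi_{F,G}=\sum_{f\in\mathrm{Hom}(F,G)}\ \prod_{xy\in E_F}X_{f(x)f(y)}.$$

A *monotone circuit* has binary addition and multiplication gates. Its inputs are variables and nonnegative constants. It may be tailored to $G$ in any way.

**Theorem 4.5.** *Let $F$ have no isolated vertices. If $F\in\mathcal F^{\mathsf G(k)}$, then $\Phi_{F,G}$ has monotone circuits of size $O(n^{k-1}(n+m))$ for all $G$. Otherwise it needs size $\Omega(n^{k+1})$ on an infinite sequence of graphs with $O(n^{2-\varepsilon})$ edges, where $\varepsilon=1/(|E_F|+1)$.*

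## 5 Conclusion

The hierarchy of sparse higher-order GNNs can be extended beyond Local $k$-FGNN, and Guarded $k$-FGNN is its end. One condition on tree decompositions decides whether a pattern can be counted at cost $O(n^{k-1}(n+m))$. If the condition fails, the cost is at least of the order of the dense $k$-FGNN.

# Appendix

## A More Related Work

**Counting in sparse graphs.** Using edges inside bags to speed up dynamic programming is a known idea. See the matched treewidth of Komarath et al. (2023) and the circuits of Agrawal & Komarath (2026). Our upper bound is of this kind. Bringmann & Gorbachev (2024) classify the colored patterns that can be listed in time $O(m^{2-\varepsilon})$ plus the output size, under fine-grained hypotheses. Both they and Komarath et al. (2023) obtain forbidden induced minors for their classes. Our budget is different and our lower bounds are unconditional.

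**Circuit lower bounds.** Orbit-size arguments come from the theory of symmetric circuits (Anderson & Dawar, 2017). Dawar et al. (2025) apply that theory to homomorphism polynomials, and Komarath et al. (2022) determine their monotone complexity. Both measure size in terms of the number of vertices. Fan et al. (2024) bound semiring circuits under degree constraints by an optimization over entropic functions. Theorem 4.5 gives an explicit criterion at our budget. Weights that charge vertices and discount edges also appear in Li et al. (2017).

## B Limitations and Open Directions

**Scope of the model.** Definition 2.2 excludes node identifiers, fast matrix multiplication, and features indexed by large clusters of vertices. Theorem 4.5 needs no symmetry but forbids subtraction. We report no experiments.

**Density.** Theorem 3.3(b) cannot hold in general with $m=O(n)$, since $K_4$ can be counted at cost $O(m^2)$.

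**Distinguishing power.** The second claim of Corollary 4.1 needs its hypothesis, since a model within budget may solve isomorphism on all graphs below a fixed size.

**Other budgets.** Theorem 3.4 gives a necessary condition at other budgets, such as $O(m^2)$. We do not know the exact limit there.

## C Proof of Theorems 3.3 and 3.4

### C.1 Part 1: guarded decompositions

In this part $\chi$ is the coloring of Guarded $k$-FGNN. Since $k\ge2$, the colors of $\mathbf u,\mathbf u[1\to w],\dots,\mathbf u[k\to w]$ determine the type of $(\mathbf u,w)$.

**Lemma C.1.** *$\chi(\mathbf u)$ determines $\chi(\mathbf u\circ\pi)$ for every $\pi:[k]\to[k]$.*

*Proof.* For permutations this follows by induction on the iteration, as guardedness is symmetric. The entry for $w=u_j$ occurs in (1) and is recognizable from its types. So the stable color of $\mathbf u$ determines that of $\mathbf u[i\to u_j]$. Permutations and these substitutions generate all maps $[k]\to[k]$. ∎

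**Lemma C.2.** *Let $F$ be connected, and let $\mathbf x\in V_F^k$ lie in one bag of a $k$-guarded decomposition. Then $\chi(\mathbf u)$ determines $\hom(F^{\mathbf x},G^{\mathbf u})$.*

*Proof.* Let $R\subseteq V_F$ with $1\le|R|\le k$, and let $a:R\to V_G$. Write $\chi(a)$ for the color of a $k$-tuple that lists $a$, with repetitions if necessary. By Lemma C.1, all listings carry the same information, and $\chi(a)$ determines the color of every nonempty restriction of $a$.

Attach a root bag consisting of the entries of $\mathbf x$. Subsets of $k$-guarded sets are $k$-guarded. After inserting intermediate bags and contracting redundant ones, each non-root bag $B_t$ therefore has exactly one vertex $y_t$ outside its parent. Put $R_t=B_t\setminus\{y_t\}$. Then $|R_t|\le k$, and $R_t\neq\emptyset$ because $F$ is connected.

For $a:R_t\to V_G$, let $f_t(a)$ count the extensions of $a$ to a homomorphism from the subgraph induced by the bags at or below $t$. With $a_w=a\cup\{y_t\mapsto w\}$,

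$$f_t(a)=\sum_{w\in V_G}\mathbb I\big[a_w\in\mathrm{Hom}(F[B_t],G)\big]\prod_{s\text{ child of }t}f_s(a_w|_{R_s}).\tag2$$

We show from the leaves upward that $\chi(a)$ determines $f_t(a)$. Let $\mathbf u$ list $a$.

- If $|R_t|<k$, the listing has a repeated position $i$. Every $(\mathbf u,w)$ is guarded, and $\mathbf u[i\to w]$ lists $a_w$.
- If $|R_t|=k$, then $B_t$ contains an edge. So $(\mathbf u,w)$ is guarded for every nonzero term. Each $R_s$ misses a vertex of $B_t$, so $a_w|_{R_s}$ is listed within $\mathbf u$ or some $\mathbf u[i\to w]$.

In both cases the sum can be restricted to $\mathcal N(\mathbf u)$. By induction, each term is determined by $\chi(\mathbf u)$ and the entry for $w$ in (1). By stability, $\chi(\mathbf u)$ determines the sum. At the root, multiply the values of the children and check the root bag using the type of $\mathbf u$. ∎

Summing over $\mathbf u$ and multiplying over components shows that Guarded $k$-FGNN counts every member of $\mathcal F^{\mathsf G(k)}$. The converse uses interpolation, as in Dvořák (2010).

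**Lemma C.3.** *If $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F^{\mathsf G(k)}$, then $G$ and $H$ have the same representation.*

*Proof.* Call a function on $V_G^k\sqcup V_H^k$ *basic* if it is the rooted count of a pattern, possibly disconnected, whose $k$ roots lie in one bag of a $k$-guarded decomposition. Roots may coincide. Let $\mathcal A$ be the linear span of the basic functions. Every member of $\mathcal A$ has the same sum over $V_G^k$ as over $V_H^k$. It thus suffices to show that $\mathcal A$ contains the indicator of every color.

We first describe a gluing rule. Let $Q$ be a graph whose whole vertex set is $k$-guarded. Let $\mathbf x,\mathbf x_1,\dots,\mathbf x_s\in V_Q^k$, and let $f_1,\dots,f_s$ be basic. Then

$$\mathbf u\mapsto\sum_{g\in\mathrm{Hom}(Q^{\mathbf x},G^{\mathbf u})}\ \prod_jf_j(g(\mathbf x_j)),\tag3$$

defined in the same way on $H$, is basic or zero. To see this, identify the roots of the pattern of $f_j$ with $\mathbf x_j$. If this creates a loop or merges different labels, the function is zero. Otherwise merge parallel edges and join all root bags to a central bag $V_Q$. The identifications either shrink a bag or keep its edges, so the decomposition is $k$-guarded.

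Below we sum (3) over all labelings of $Q$ by labels of $G$ and $H$, and extend it multilinearly to $f_j\in\mathcal A$. Taking $Q$ edgeless on $k$ vertices shows that $\mathcal A$ is closed under products. Patterns consisting only of roots give the constant $1$ and the indicators of labels, equalities and adjacencies. Hence $\mathcal A$ contains the indicators of the initial colors.

Assume this holds at iteration $t$, and fix colors $c_0,\dots,c_k$. Let $\nu(\mathbf u)$ count the $w\in\mathcal N(\mathbf u)$ for which $\chi^{(t)}(\mathbf u)=c_0$ and $\chi^{(t)}(\mathbf u[i\to w])=c_i$ for all $i$. These colors determine the type of $(\mathbf u,w)$. So either $\nu=0$, or they force a fixed pair of positions to be equal or adjacent. In the latter case, let $Q$ consist of the $k+1$ positions, with that pair identified or joined by an edge, respectively. Applying (3) to the color indicators gives $\nu\in\mathcal A$.

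The colors at iteration $t+1$ are the joint level sets of the old indicators and the finitely many functions $\nu$. Their indicators are polynomials in these functions, so they belong to $\mathcal A$. ∎

### C.2 Part 2: duality

Fix $F$ and $L$ as in Theorem 3.4, and put $\theta=w_L(F)$. Call $S\subseteq V_F$ *light* if $\omega(S)<\theta$. Since $L$ is at least the maximum degree, $\omega$ is monotone and subsets of light sets are light. Every decomposition has a bag containing an edge, so $\theta\ge2L-1>L$. Hence singletons are light.

The next lemma is a version of the theorem of Seymour & Thomas (1993). We adapt the proofs of Bellenbaum & Diestel (2002) and Mazoit (see Diestel, 2017), using submodularity in the spirit of Amini et al. (2009). The point to check is that uncrossing two separators loses no edges.

**Lemma C.4.** *One can choose a component $\beta(S)$ of $F-S$ for every light $S$ so that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.*

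*Proof.* Call a family $\mathcal C$ of nonempty connected vertex sets *closed* if it contains all nonempty connected subsets of its members. A *$\mathcal C$-decomposition* of an induced subgraph $J$ consists of a set $U\subseteq V_J$ and a tree decomposition of $J[U]$ with light, possibly empty, bags. We require that every component $C$ of $J-U$ belongs to $\mathcal C$ and has its neighborhood in a single bag.

By the definition of $\theta$, the graph $F$ has no $\emptyset$-decomposition. Take a maximal closed family $\mathcal C$ for which $F$ has no $\mathcal C$-decomposition. For light $S$, some component of $F-S$ is not in $\mathcal C$, since otherwise the single bag $S$ would be a $\mathcal C$-decomposition. We show that this component is unique and call it $\beta(S)$. The required inclusion then follows because $\mathcal C$ is closed.

Suppose there are two such components. Inside them choose minimal nonempty connected sets $A,A'\notin\mathcal C$. Call a partition $(X,Z,Y)$ of $V_F$ *admissible* if $A\subseteq X$, $A'\subseteq Y$, and no edge joins $X$ to $Y$. Choose one minimizing $\omega(Z)$.

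We claim that $F[Y\cup Z]$ has a $\mathcal C$-decomposition with $Z$ in one bag. By symmetry, so does $F[X\cup Z]$. Joining these two bags gives a $\mathcal C$-decomposition of $F$, a contradiction.

*Construction.* The family $\mathcal C\cup\{A\}$ is closed. So $F$ has a $(\mathcal C\cup\{A\})$-decomposition with a set $U$ and bags $B_t$, and $A$ must be a component of $F-U$. For each component $C$ choose a node $t_C$ with $N(C)\subseteq B_{t_C}$. Root the tree at $r=t_A$.

Let $I_t$ consist of the vertices outside $B_t$ that lie in a bag below $t$, or in a component $C\ne A$ with $t_C$ at or below $t$. Put $O_t=V_F\setminus(B_t\cup I_t)$. No edge joins $I_t$ to $O_t$. Moreover, $A\subseteq O_t$ and $O_r=A$. Define

$$B'_t=(B_t\setminus X)\cup(Z\cap I_t),\qquad Z_t=(B_t\cap X)\cup(Z\setminus I_t).$$

*The new bags are light.* The partition $(X\cap O_t,\ Z_t,\ Y\cup I_t)$ is admissible, so $\omega(Z_t)\ge\omega(Z)$. The sets $B'_t,Z_t$ have the same union and intersection as $B_t,Z$.

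An edge inside $B_t$ avoids $X$ or avoids $Y$, so it lies in $B'_t$ or $Z_t$. An edge inside $Z$ avoids $O_t$ or avoids $I_t$, so it too lies in $B'_t$ or $Z_t$. An edge inside $B_t\cap Z$ lies in both. Therefore

$$\omega(B'_t)+\omega(Z_t)\le\omega(B_t)+\omega(Z),$$

and $\omega(B'_t)\le\omega(B_t)<\theta$.

*They form a $\mathcal C$-decomposition.* We have $Z\subseteq B'_r$, and the union of the new bags is $U'=(U\cap Y)\cup Z$. A vertex of $U\cap Y$ occurs at the same nodes as before. The nodes containing a given vertex of $Z$ are closed under taking parents, so they are connected.

Edges inside $U\cap U'$ remain covered, and edges inside $Z$ lie in $B'_r$. Any other edge of $F[U']$ joins $Z\cap C$ to $N(C)\cap Y$ for some component $C\neq A$, and it lies in $B'_{t_C}$.

Finally, a component of $F[Y\cup Z]-U'$ is a connected subset of some $C\ne A$, so it belongs to $\mathcal C$. Its neighbors lie in $(N(C)\setminus X)\cup(C\cap Z)\subseteq B'_{t_C}$. This proves the claim. ∎

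### C.3 Part 3: sparse Fürer graphs

Let $p:P\to F$ be a homomorphism. We apply the parity construction of Cai et al. (1992) and Fürer (2001) along $p$.

For $c\in\mathbb F_2^{V_F}$, the graph $G_c(P)$ has vertices $(a,\sigma)$. Here $a\in V_P$, and $\sigma$ assigns bits with sum $c(p(a))$ to the edges of $F$ at $p(a)$. The vertex inherits the label of $a$. Vertices $(a,\sigma)$ and $(b,\tau)$ are adjacent iff $ab\in E_P$ and $\sigma,\tau$ agree on the edge $p(a)p(b)$.

Write $G_0$ when $c=0$, and $G_x$ when $c$ is the indicator of $x$. The vertex $(a,\sigma)$ lies *over* $p(a)$. For a tuple $\mathbf u$, let $p(\mathbf u)\subseteq V_F$ be the set of vertices that its entries lie over. We use three properties.

- **(P1)** If $x\notin S$, then $G_0$ and $G_x$ induce the same labeled graph on the vertices over $S$.
- **(P2)** If a path in $F-S$ joins $x$ to $y$, there is an isomorphism $G_x\to G_y$ that preserves $p$ and fixes all vertices over $S$. It flips the bits on the edges of the path.
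- **(P3)** Each automorphism $\gamma$ of $P$ preserving $p$ gives the automorphism $(a,\sigma)\mapsto(\gamma a,\sigma)$ of every $G_c$.

The following argument is due to Roberson (2022). A *section* is a homomorphism $s:F\to P$ with $p\circ s=\mathrm{id}$.

**Lemma C.5.** *If $P$ has a section, then $\hom(F,G_0)>\hom(F,G_x)$ for every $x\in V_F$.*

*Proof.* The lifts to $G_c$ of a homomorphism $F\to P$ are the solutions of a linear system over $\mathbb F_2$. Only its right-hand side depends on $c$, and it is homogeneous for $c=0$. So the homomorphism has at least one lift to $G_0$, and at least as many as to $G_x$. For a section, adding all parity equations counts each edge bit twice and gives $0=\sum_yc(y)$. A section therefore has no lift to $G_x$. ∎

We now choose $P$. Give each $x\in V_F$ a set $\Lambda_x$ of $L$ coordinates: its incident edges and $L-\deg(x)$ private ones. Put $\Lambda=\bigcup_x\Lambda_x$. Then

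$$\Big|\bigcup_{x\in S}\Lambda_x\Big|=L|S|-e(S)=\omega(S).$$

For $q\ge2$, let $P_q$ have vertices $(x,\alpha)$ with $\alpha\in\mathbb Z_q^{\Lambda_x}$, labeled like $x$, and let $p(x,\alpha)=x$. Join $(x,\alpha)$ to $(y,\alpha')$ iff $xy\in E_F$ and $\alpha(xy)=\alpha'(xy)$.

This graph has $|V_F|q^L$ vertices and $|E_F|q^{2L-1}$ edges. Its sections correspond bijectively to $\mathbb Z_q^\Lambda$. The group $\mathbb Z_q^\Lambda$ acts on it by translation, and a translation fixes $(x,\alpha)$ iff it vanishes on $\Lambda_x$. By (P3), every tuple $\mathbf u$ of $G_c(P_q)$ has an orbit of size $q^{\omega(p(\mathbf u))}$ under this group.

We move the twist along the robber's strategy, as in Dawar & Richerby (2007).

**Lemma C.6.** *Let $x_0\in\beta(\emptyset)$. A tuple network with cost less than $q^\theta$ on both $G_0(P_q)$ and $G_{x_0}(P_q)$ has the same output on them.*

*Proof.* By (P2), all $G_x$ with $x\in\beta(\emptyset)$ are isomorphic, so the cost bound holds on each of them. Values are constant on orbits. Hence, in these graphs and in $G_0$, every active tuple $\mathbf v$ has $p(\mathbf v)$ light.

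We prove by induction on $t$ that

$$h^t_{G_0}(\mathbf u)=h^t_{G_x}(\mathbf u)\quad\text{whenever }S=p(\mathbf u)\text{ is light and }x\in\beta(S).$$

Consider the three inputs of Definition 2.2. The types agree by (P1). The values at $\mathbf u\circ\pi$ agree by induction, since $x\in\beta(S)\subseteq\beta(p(\mathbf u\circ\pi))$.

Split each multiset according to $S'=p(\mathbf v)$. Only light sets $S'\supseteq S$ contribute. For such a set choose $y\in\beta(S')\subseteq\beta(S)$. By (P2), there is an isomorphism $G_x\to G_y$ fixing $\mathbf u$ and preserving $p$. So the part belonging to $S'$ is the same in $G_x$ and $G_y$. By (P1) and induction, it is also the same in $G_y$ and $G_0$.

All inputs agree, which completes the induction. Apply the statement to the empty tuple in the last layer. ∎

*Proof of Theorem 3.4.* The vertex $x_0$ is not isolated, because $\beta(\{x_0\})\subseteq\beta(\emptyset)\setminus\{x_0\}$. So the two graphs in Lemma C.6 have the same number $n=\Theta(q^L)$ of vertices. They have $O(q^{2L-1})=O(n^{2-1/L})$ edges. By Lemma C.5, a model that counts $F$ must distinguish them. Its cost on one of them is therefore at least $q^\theta=\Omega(n^{\theta/L})$. ∎

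*Proof of Theorem 3.3.* Let $F\notin\mathcal F^{\mathsf G(k)}$, so that $F$ has an edge, and take $L=|E_F|+1$. Every decomposition of $F$ has an independent bag of size $k+1$ or a bag of size at least $k+2$. Either bag has weight at least $L(k+1)$. Theorem 3.4 now gives (b).

On those graphs, Guarded $k$-FGNN has cost $O(n^{k+1-\varepsilon})$, so it does not count $F$. Together with Lemmas C.2 and C.3, this gives (a). ∎

## D Proof of Theorem 3.5

*Necessity.* The family is closed under induced minors, and $K_4$ has treewidth three. In $D$, any two of the three original vertices are joined by three internally disjoint paths. By Fact 2.1, they form a bag in every decomposition of width two. This bag is independent.

*Sufficiency.* Decompositions of blocks can be joined at cut vertices, so assume that $F$ is 2-connected. A clique minor is also an induced minor, so $F$ has no $K_4$ minor. Hence $F$ is two-terminal series-parallel with the ends of any chosen edge as terminals (Duffin, 1965; Eppstein, 1992).

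Group consecutive compositions of the same kind. A series piece then has at least two parts, each an edge or a parallel piece. A parallel piece has at least two parts, each an edge or a series piece. The whole graph is a parallel piece with an edge as one part.

A series piece $Q$ with successive terminals $w_0,\dots,w_r$ defines a polygon with sides $w_{i-1}w_i$ and $w_rw_0$. Call a side *open* if its ends are nonadjacent in $F$. The *region* of $w_{i-1}w_i$ is the set of nonterminal vertices of the $i$-th part. The region of $w_rw_0$ is $V_F\setminus V_Q$. The regions are disjoint, each attaches only to the ends of its side, and the polygon has no chord in $F$.

The region of an open side has two components adjacent to both ends:

- For $w_{i-1}w_i$, the part is a parallel piece with no edge among its parts. So it has two series parts.
- For $w_rw_0$, the parallel piece $Q'$ having $Q$ as a part has no edge among its parts. So it has another series part, and $Q'\ne F$. By 2-connectivity, a component of $F-V_{Q'}$ is also adjacent to both ends.

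Suppose three sides are open. For each of them, take induced paths through two such components. For every other open side take one induced path. Together with the polygon vertices, these induce a cycle with three doubled segments, which contracts to $D$. So every polygon has at most two open sides.

Such a polygon has a triangulation in which every triangle contains an edge of $F$. This is clear if it has three sides. Otherwise cut off a triangle spanned by two consecutive sides, choosing one to be an edge and the other to be open if an open side exists. The remaining polygon again has at most two open sides.

We now decompose each piece recursively, keeping its terminals in one bag. An edge is a single bag. For a parallel piece, join the decompositions of its parts to the bag of its terminals. For a series piece, use the triangles as bags and attach each part at the triangle containing its side. Every bag of size three contains an edge of $F$. ∎

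## E Proofs in Section 4

### E.1 Proof of Proposition 4.2

Each weaker model aggregates over a subset that the stronger model recognizes from types. This gives the two inclusions.

The $k$-FGNN counts all graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). These include $D$ for $k=2$ and $\mathrm{Cr}_k$ for $k\ge3$. Neither is in $\mathcal F^{\mathsf G(k)}$, by Appendices D and E.3. So the second inclusion is strict.

For the first, construct $F$ from $k+2$ *branch vertices* $x_1,\dots,x_k,z,z'$. Add the edge $x_1x_2$. Join every pair of branch vertices other than $\{z,z'\}$ by $k+1$ internally disjoint paths of length two. Put $X=\{x_1,\dots,x_k\}$. The bags $X\cup\{z\}$ and $X\cup\{z'\}$, with one further bag for each path, show that $F\in\mathcal F^{\mathsf G(k)}$.

We need the following property.

$(*)$ *Let $|S|\le k$, let $b\notin S$ be a branch vertex, and let $y\in V_F$. If $S\ne X$ or $y$ has a neighbor in $S$, then $b$ is connected in $F-S$ to a branch vertex $b'\notin S\cup\{y\}$.*

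If $S=X$, then $b\in\{z,z'\}$ and $y\notin\{z,z'\}$, so take $b'=b$. Otherwise some $x_i$ is outside $S$. Every other branch vertex outside $S$ reaches $x_i$ through one of its $k+1$ paths. Since $S\cup\{y\}$ misses a branch vertex, $(*)$ follows.

Use the graphs of Appendix C.3 with $P=F$ and $p=\mathrm{id}$. We claim that Local $k$-FGNN gives $\mathbf u$ the same color in $G_0$ and $G_b$ for every branch vertex $b\notin p(\mathbf u)$. Initially this holds by (P1).

For the inductive step, split the multiset in (1) according to $y=p(w)$, which has a neighbor in $S=p(\mathbf u)$. Choose $b'$ by $(*)$. The part belonging to $y$ agrees in $G_b$ and $G_{b'}$ by (P2). It agrees in $G_{b'}$ and $G_0$ by (P1) and induction.

Splitting the final multiset according to $p(\mathbf u)$ and using (P2) shows that $G_0$ and $G_z$ have the same representation. Their counts of $F$ differ by Lemma C.5, so Guarded $k$-FGNN distinguishes them. ∎

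For $k=2$, Zhang et al. (2024) pool in two stages. The proof covers this convention. Property $(*)$ allows every $y$ when $|S|=1$, and the guarded color of $(u,u)$ determines the multiset of colors of all $(u,w)$.

### E.2 Proof of Theorem 4.3

Let $F_1,\dots,F_s$ represent the isomorphism classes in $\mathrm{Spasm}(F)$. We use two known facts (Lovász, 2012; Curticapean et al., 2017). First, $\mathrm{sub}(F,\cdot)=\sum_i\alpha_i\hom(F_i,\cdot)$ with all $\alpha_i\ne0$. Second, the functions $\hom(F_i,\cdot)$ are linearly independent. The first fact and Theorem 3.3(a) give the upper bound.

For the lower bound we use categorical products, as in Curticapean et al. (2017) and Seppelt (2023). Here $G\times K$ consists of the pairs of equally labeled vertices, with adjacency required in both coordinates. Homomorphism counts are multiplicative over this product. Fix graphs $J_1,\dots,J_s$ for which the matrix $(\hom(F_i,J_j))$ is invertible.

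Suppose $F_1\notin\mathcal F^{\mathsf G(k)}$. Let $G,H$ be the pair of Lemma C.6 for $F_1$, with $L=|E_{F_1}|+1$. Then

$$\mathrm{sub}(F,G\times J_j)-\mathrm{sub}(F,H\times J_j)=\sum_i\alpha_i\big(\hom(F_i,G)-\hom(F_i,H)\big)\hom(F_i,J_j).$$

By Lemma C.5 and invertibility, this is nonzero for some $j$.

Now $G_c(P_q)\times J_j\cong G_c(P_q\times J_j)$. Translations act on the first factor with the same orbit sizes as before. The proof of Lemma C.6 used only these sizes and (P1)–(P3), so it applies to the two products. They have the same number $\Theta(q^L)$ of vertices and $O(q^{2L-1})$ edges. Distinguishing them costs at least $q^{L(k+1)}$. ∎

### E.3 Proof of Example 4.4

Let the sides be $A=\{a_0,\dots,a_k\}$ and $B=\{b_0,\dots,b_k\}$, with $a_i$ adjacent to $b_j$ iff $i\ne j$.

Every homomorphic image has treewidth at most $k$. If two vertices on one side are merged, the image of that side is a vertex cover of size at most $k$. Otherwise, use the image of $A$ as a central bag. Each remaining vertex is an unmerged $b_j$, whose closed neighborhood can be attached as a leaf bag. Thus $k$-FGNN determines the subgraph count.

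Now suppose there is a $k$-guarded decomposition, and assume that no bag contains another. Turn every bag into a clique to obtain a graph $F^+$ with the same decomposition. Two leaves contain vertices $v,v'$ that occur in no other bag. These vertices are nonadjacent, and their neighborhoods are cliques in $F^+$. Up to symmetry there are two cases.

- If $(v,v')=(a_0,b_0)$, the other $2k$ vertices induce a subgraph of $F^+$ with minimum degree at least $2k-2>k$. This contradicts Fact 2.1.
- If $(v,v')=(a_0,a_1)$, both $B\setminus\{b_0\}$ and $B\setminus\{b_1\}$ are cliques in $F^+$. The vertices $b_0,b_1$ have at least $2k-2>k$ common neighbors there, so they share a bag. Hence $B$ is a bag, although it is independent in $\mathrm{Cr}_k$. ∎

### E.4 Proof of Theorem 4.5

For the upper bound, evaluate (2) on each component. Multiply in the variable for each pattern edge at exactly one bag containing that edge. Each bag contributes at most $\max(n^k,2mn^{k-1})$ nonzero terms.

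For the lower bound, we apply the parse-tree method of Komarath et al. (2022) to $G=P_q$, with $L=|E_F|+1$ and $\theta=w_L(F)\ge L(k+1)$. The $q^{|\Lambda|}$ sections give distinct monomials of $\Phi_{F,G}$.

Conversely, suppose a monomial of $\Phi_{F,G}$ has exactly one variable over each edge of $F$. It comes from a homomorphism $f$ for which $p\circ f$ is bijective on edges. Since $F$ has no isolated vertices, $p\circ f$ is an automorphism. The monomial therefore belongs to the section $f\circ(p\circ f)^{-1}$.

For each section, fix a parse tree producing its monomial with a positive coefficient. Such a tree keeps one input of each addition gate and both inputs of each multiplication gate. Removing constant branches and suppressing unary nodes leaves a binary tree whose leaves correspond to $E_F$.

Give the leaf $xy$ the bag $\{x,y\}$. An inner node partitions $E_F$ into the sets $E_1,E_2$ below its two inputs and the remainder $E_3$. Give it the bag of vertices incident with at least two of these sets. The nodes containing a vertex $x$ form the subtree spanning the leaves incident with $x$. So this is a tree decomposition of $F$, and some bag $B$ has $\omega(B)\ge\theta$. Assign the section to the corresponding gate, together with $(E_1,E_2)$ if the node is inner.

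Two sections $s,s'$ with the same assignment agree on $B$. This is clear at a leaf. At an inner node, each $x\in B$ is incident with an edge in some $E_i$, $i\in\{1,2\}$, and with an edge outside $E_i$. Replace the $i$-th subtree in the parse tree of $s$ by that of $s'$. By monotonicity, the resulting monomial occurs in $\Phi_{F,G}$. It has one variable over each edge, so it belongs to a section. This forces $s(x)=s'(x)$.

Each assignment is therefore shared by at most $q^{|\Lambda|-\theta}$ sections. Each gate has at most $3^{|E_F|}$ assignments. The circuit thus has at least $3^{-|E_F|}q^\theta=\Omega(n^{k+1})$ gates, while $P_q$ has $O(n^{2-1/L})$ edges. ∎
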